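# Quartz Beyond Ridge Regression: Relaxation Alone Yields the Exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro and Richtárik showed that deterministic Quartz, a relaxed block Gauss–Seidel iteration on the primal-dual optimality conditions, solves ridge regression at Nesterov's rate without extrapolation. Quartz was designed for arbitrary smooth convex losses and strongly convex regularizers, where its known complexity is $O(\kappa\log(1/\varepsilon))$. We determine how much of the acceleration survives in that setting. Each iteration may update the two variables in either order, using one relaxation parameter in $[0,1]$ that may change between iterations. With exponentially distributed parameters and a random order, the expected duality gap falls by a factor $\varepsilon$ in $O(\kappa^{3/4}\log(1/\varepsilon))$ iterations. Conversely, for every large $\kappa$ we construct a single problem, with a nonseparable loss, on which no sequence of parameters and orders reduces the gap below a fixed fraction of its initial value within $c\,\kappa^{3/4}/(\log\kappa)^{3/2}$ iterations. The optimal exponent for these methods is therefore $3/4$, even if the parameters are chosen with full knowledge of the problem.

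**Keywords:** primal-dual methods, fixed point methods, relaxation, lower complexity bounds.

## 1. Introduction

Let $A=[A_1,\dots,A_n]\in\mathbb R^{d\times N}$ be a data matrix with blocks $A_i\in\mathbb R^{d\times m}$, where $N=nm$. We consider the *primal* problem

$$\min_{w\in\mathbb R^d}\ P(w)\overset{\rm def}{=}\frac1n\sum_{i=1}^n\phi_i(A_i^Tw)+\lambda g(w) \tag{1}$$

and its Fenchel *dual*

$$\max_{\alpha\in\mathbb R^N}\ D(\alpha)\overset{\rm def}{=}-\lambda g^*\Big(\frac1{\lambda n}A\alpha\Big)-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i). \tag{2}$$

Throughout, $\lambda>0$, each $\phi_i:\mathbb R^m\to\mathbb R$ is convex with a $(1/\gamma)$-Lipschitz gradient, and $g$ is proper, closed and 1-strongly convex. The *condition number* is $\|A\|^2/(\lambda\gamma n)$, and $\kappa\ge1$ denotes an upper bound on it. Progress at $x=(w,\alpha)$ is measured by the duality gap $f(x)=P(w)-D(\alpha)$. Ridge regression is the case $\phi_i(z)=\frac12\|z-y_i\|^2$, $g(w)=\frac12\|w\|^2$.

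**Optimality conditions.** The gap vanishes exactly when

$$w=T_1(\alpha)\overset{\rm def}{=}\nabla g^*\Big(\frac1{\lambda n}A\alpha\Big),\qquad \alpha=T_2(w)\overset{\rm def}{=}-\big(\nabla\phi_i(A_i^Tw)\big)_{i=1}^n. \tag{3}$$

**Fixed point methods.** Relaxed Gauss–Seidel for (3), with parameter $\theta\in[0,1]$, can update the primal variable first,

$$w^+=(1-\theta)w+\theta T_1(\alpha),\qquad \alpha^+=(1-\theta)\alpha+\theta T_2(w^+), \tag{4}$$

or the dual variable first,

$$\alpha^+=(1-\theta)\alpha+\theta T_2(w),\qquad w^+=(1-\theta)w+\theta T_1(\alpha^+). \tag{5}$$

Iteration (4) is the Quartz method of Qu, Richtárik and Zhang [2], with their Option II and all blocks updated. Iteration (5) is called New Quartz in [1]. By a *relaxation scheme* we mean any sequence of iterations (4) and (5), where the order and the parameter may change at every iteration.

With $\theta=1/(1+\kappa)$, iteration (4) has complexity $O(\kappa\log(1/\varepsilon))$ [2]. For ridge regression, Ribeiro and Richtárik [1] computed the spectrum of the iteration and found that a much larger $\theta$ gives the asymptotic rate $1-\Theta(\kappa^{-1/2})$. Does this acceleration belong to the method, or only to quadratic problems?

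### 1.1. Contributions and literature review

We show that part of the acceleration survives, and we determine how much.

* A randomized relaxation scheme satisfies $\mathbb Ef(x^k)\le2(1-\kappa^{-3/4}/30)^kf(x^0)$ for every problem (1) and every starting point with finite gap (Theorem 3.3). Its iterations cost the same as those of Quartz.
* For every large $\kappa$ there is one problem, with $n=1$ and a nonseparable loss, on which every relaxation scheme needs $\Omega(\kappa^{3/4}/(\log\kappa)^{3/2})$ iterations to reduce the gap by a fixed factor (Theorem 4.6). The problem does not depend on the scheme, so line searches and all other adaptive or random rules are covered.

Methods with extrapolation attain the exponent $1/2$ on this class [3]. Relaxation schemes are thus provably slower, although they match that exponent on ridge regression.

When $g=\frac12\|\cdot\|^2$ and $\theta$ is constant, eliminating $\alpha$ from (4) gives the heavy-ball method with momentum $(1-\theta)^2$ and step size $\theta^2/\lambda$. Goujaud, Taylor and Dieuleveut [4] proved that heavy ball with constant parameters does not accelerate on smooth strongly convex functions. Ma and Zhang [5] gave a lower bound for predetermined schedules, with the objective chosen after the schedule. He and Zhang [6] showed that random schedules achieve $O(k^{-3/2})$ on smooth convex functions, the analogue of $\kappa^{2/3}$. The idea of randomizing the time grid comes from their work, and exponential waiting times also appear in [7]. In the heavy-ball setting one of the maps $T_1,T_2$ is linear. Our lower bound shows that relaxation schemes cannot reach the exponent $2/3$ when both are nonlinear.

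The other closest line of work concerns alternating mirror descent in bilinear games. Wibisono, Tao and Piliouras [8] obtained an $O(k^{-2/3})$ ergodic gap, the analogue of $\kappa^{3/4}$, under a bound on third derivatives. Katona, Wang and Wibisono [9] pursued this further with modified Hamiltonians. Our Lemma 2.1 is a damped form of the Bregman estimate used in such analyses, and our Lyapunov function is a modified energy in the sense of [10]. Randomization lets us dispense with every assumption beyond a Lipschitz gradient. Alternating *projected* steps, studied for matrix games in [11], form a different algorithm, to which our lower bound does not apply.

### 1.2. Outline

Section 2 estimates the change of the duality gap in one iteration. Section 3 presents and analyzes the randomized method. Section 4 constructs the hard problem and proves the lower bound. Section 5 gives two extensions, and Section 6 concludes.

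## 2. Relaxation and the Duality Gap

### 2.1. Compact form

Equip $\mathbb R^{d+N}$ with the norm $\|x\|^2=\lambda\|w\|^2+\frac\gamma n\|\alpha\|^2$. Let $\langle\cdot,\cdot\rangle$ be the standard pairing and $\|\cdot\|_*$ the dual norm. Define

$$\Psi(x)=\lambda g(w)+\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i),\qquad Sx=\frac1n(A\alpha,-A^Tw),\qquad R=\sqrt\kappa .$$

Then $\Psi$ is 1-strongly convex, $S$ is skew-symmetric, and $\|Sx\|_*\le R\|x\|$. With $T(x)=(T_1(\alpha),T_2(w))$ we have

$$f=\Psi+\Phi,\qquad \Phi(x)\overset{\rm def}{=}\Psi^*(Sx),\qquad T(x)=\nabla\Psi^*(Sx).$$

So $T$ is $R$-Lipschitz and $\nabla\Phi=S^TT$ is $R^2$-Lipschitz. Moreover, $\Phi$ is the sum of a function of $w$ and a function of $\alpha$.

The 1-strongly concave function $\langle Sx,\cdot\rangle-\Psi$ attains its maximum $\Phi(x)$ at $T(x)$, and equals $-\Psi(x)$ at $x$. Hence the residual $e(x)=T(x)-x$ satisfies

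$$\|e(x)\|^2\le2f(x). \tag{6}$$

### 2.2. One iteration

Let $\hat x$ be the point reached after the first half of an iteration. It is $(w^+,\alpha)$ in (4) and $(w,\alpha^+)$ in (5). In both cases

$$x^+=(1-\theta)x+\theta T(\hat x). \tag{7}$$

Let $B(p,q)=\Phi(p)-\Phi(q)-\langle\nabla\Phi(q),p-q\rangle$, so that $0\le B(p,q)\le\frac{R^2}2\|p-q\|^2$.

**Lemma 2.1.** *If $f(x)<\infty$ and $\theta\in[0,1]$, then*

$$f(x^+)\le(1-\theta)f(x)+B(x^+,\hat x)-(1-\theta)B(x,\hat x).$$

*Proof.* Put $\hat T=T(\hat x)$ and $l(p)=\Phi(\hat x)+\langle\nabla\Phi(\hat x),p-\hat x\rangle$. Since $\nabla\Phi(\hat x)=S^T\hat T$ and $S$ is skew-symmetric,

$$l(\hat T)=\Psi^*(S\hat x)-\langle\hat T,S\hat x\rangle=-\Psi(\hat T).$$

The convex function $\Psi+l=f-B(\cdot,\hat x)$ therefore vanishes at $\hat T$. By (7), $(\Psi+l)(x^+)\le(1-\theta)(\Psi+l)(x)$, which is the claim. ∎

**Lemma 2.2.** *For all $p,q,p',q'$,*

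$$|B(p,q)-B(p',q')|\le R^2\max\{\|p-q\|,\|p'-q'\|\}\,\big(\|p-p'\|+\|q-q'\|\big).$$

*Proof.* Suppose first that $\Phi$ is twice continuously differentiable. The partial gradients of $B$ are $\nabla\Phi(p)-\nabla\Phi(q)$ and $-\nabla^2\Phi(q)(p-q)$. Each has dual norm at most $R^2\|p-q\|$. Integrate along the segment from $(p,q)$ to $(p',q')$. The general case follows by mollifying $\Phi$. ∎

## 3. Quartz with Random Relaxation

The two Bregman terms in Lemma 2.1 have opposite signs and can each be of order $\kappa\theta^2f(x)$. Bounding them separately forces $\theta\lesssim1/\kappa$. The following method makes their leading parts telescope in expectation.

> **Algorithm 3.1. Quartz with Random Relaxation**
>
> INPUT: parameter $\tau>0$
>
> STARTING POINT: $x^0$ with $f(x^0)<\infty$
>
> REPEAT FOR $k=0,1,2,\dots$, with all draws independent:
>
> 1. Draw $t_k$ from the exponential distribution with mean $\tau$, and set $\theta_k=\min\{t_k,1\}$.
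> 2. With probability $1/2$ each, apply (4) or (5) to $x^k$ with $\theta=\theta_k$, obtaining $x^{k+1}$.

### 3.1. Convergence analysis

Fix $x$ with $f(x)<\infty$, and write $e=e(x)$ and $y_t=x+te$. Let $t,t'$ be independent exponential variables with mean $\tau$. Define

$$W(x)=\mathbb E\,B(y_t,x),\qquad V(x)=f(x)+\tfrac12W(x).$$

Since $\mathbb Et^2=2\tau^2$, inequality (6) gives

$$f\le V\le(1+R^2\tau^2)f. \tag{8}$$

The exponential distribution is chosen for the next identity.

**Lemma 3.1.** $\mathbb E\,B(y_{t+t'},y_t)=\mathbb E\,B(x,y_t)$.

*Proof.* Let $\chi(t)=B(y_t,x)$, a $C^1$ function of at most quadratic growth with $\chi(0)=0$. Then

$$B(y_{t+t'},y_t)=\chi(t+t')-\chi(t)-t'\chi'(t),\qquad B(x,y_t)=t\chi'(t)-\chi(t).$$

Integration by parts gives $\tau\,\mathbb E\chi'(t)=\mathbb E\chi(t)$ and $\mathbb E[t\chi'(t)]=\mathbb E[t\chi(t)]/\tau-\mathbb E\chi(t)$. The density of $t+t'$ is $te^{-t/\tau}/\tau^2$, so $\mathbb E\chi(t+t')=\mathbb E[t\chi(t)]/\tau$. Both sides of the identity therefore equal $\mathbb E[t\chi(t)]/\tau-2\,\mathbb E\chi(t)$. ∎

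**Lemma 3.2.** *Let $\bar s=R\tau\le1/20$, and let $x^+$ result from one iteration of Algorithm 3.1 at $x$. Then*

$$\mathbb Ef(x^+)\le(1-\mathbb E\theta)f(x)+\tfrac12W(x)-\tfrac12\mathbb EB(x,y_t)+31\bar s^3\|e\|^2, \tag{9}$$

$$\mathbb EW(x^+)\le\mathbb EB(x,y_t)+17\bar s^3\|e\|^2. \tag{10}$$

*Proof.* Put $s=Rt$ and $s'=Rt'$, so that $\mathbb Es^j=j!\,\bar s^j$. Let $\hat y$ agree with $y_t$ in the block updated first and with $x$ in the other block. We have $0\le t-\theta\le t^2$ and $R\ge1$. From (7) and the Lipschitz bound on $T$,

$$\begin{aligned}
&\|\hat x-x\|\le t\|e\|,\qquad \|\hat x-\hat y\|\le t^2\|e\|,\qquad \|x^+-y_t\|\le2Rt^2\|e\|,\\
&\|x^+-\hat x\|\le\|x^+-x\|\le t(1+s)\|e\|,\qquad \|e(x^+)-e\|\le2s(1+s)\|e\|.
\end{aligned} \tag{11}$$

Lemma 2.2 then yields

$$|B(x^+,\hat x)-B(y_t,\hat y)|\le3s^3(1+s)\|e\|^2,\qquad |B(x,\hat x)-B(x,\hat y)|\le s^3\|e\|^2.$$

Also $\theta B(x,\hat x)\le\frac12s^3\|e\|^2$. By Lemma 2.1,

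$$f(x^+)\le(1-\theta)f(x)+B(y_t,\hat y)-B(x,\hat y)+\big(\tfrac92s^3+3s^4\big)\|e\|^2.$$

Because $\Phi$ separates over the two blocks, the average of $B(y_t,\hat y)-B(x,\hat y)$ over the two orders is $\frac12B(y_t,x)-\frac12B(x,y_t)$. The coefficient of $\|e\|^2$ has expectation $27\bar s^3+72\bar s^4\le31\bar s^3$. This proves (9).

For (10), Lemma 2.2 and (11) give

$$\big|B(x^++t'e(x^+),x^+)-B(y_{t+t'},y_t)\big|\le s'(1+2s+2s^2)\big(4s^2+2ss'(1+s)\big)\|e\|^2.$$

The coefficient has expectation $12\bar s^3+72\bar s^4+288\bar s^5+192\bar s^6\le17\bar s^3$. Take expectations and apply Lemma 3.1. ∎

### 3.2. Complexity results

**Theorem 3.3.** *Under the assumptions of Section 1, Algorithm 3.1 with $\tau=\kappa^{-3/4}/20$ satisfies*

$$\mathbb Ef(x^k)\le2\Big(1-\frac1{30\,\kappa^{3/4}}\Big)^kf(x^0)\qquad\text{for all }k\ge0.$$

*Proof.* Here $\bar s=\kappa^{-1/4}/20\le1/20$ and $\bar s^3=\tau/400$. Also $\mathbb E\theta=\tau(1-e^{-1/\tau})\ge0.99\,\tau$. Add (9) to one half of (10), and use (6) and (8):

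$$\mathbb EV(x^+)\le V(x)-(0.99\,\tau-80\bar s^3)f(x)=V(x)-0.79\,\tau f(x)\le\big(1-\tfrac34\tau\big)V(x).$$

Iterate this inequality and apply (8) once more. ∎

## 4. A Problem That Is Hard for All Relaxation Schemes

The primal and dual variables will be nonnegative measures on an interval. Each is rewarded for placing mass slightly to the right of the other, so the iteration produces a front that travels to the right. We follow two exponential moments of each measure, $a$ and $b$, which obey linear recursions with rates in the ratio $1:2$.

Finite steps slow the faster recursion disproportionately. As a result, a step of rescaled length $h$ increases a potential built from $a^2/b$ by a relative amount of order $h^3$. Relaxation decreases it by order $h/L$, where $L$ is $\sqrt\kappa$ up to a logarithm. The net decrease is at most of order $L^{-3/2}$.

We work with measures first and pass to finite dimensions in Section 4.4.

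### 4.1. The kernels

Fix $\beta\in(0,1/6]$ and an integer $j_0\ge1$, and put $\omega=\beta/j_0$ and $\eta=2^{-j_0}$. Define

$$K_0(s)=e^{-|s|}-\tfrac12e^{-2|s|},\qquad G(s)=-K_0'(s)=\operatorname{sign}(s)\big(e^{-|s|}-e^{-2|s|}\big),$$

$$K(s)=K_0(s)+\omega\sum_{j\ge1}4^{-j}K_0(2^js).$$

Both $G$ and $K$ are $C^1$ and Lipschitz. The function $K$ decreases in $|s|$, and $0<K_0\le K\le2K_0$. For finite signed measures write $\|\nu\|_K^2=\iint K(s-t)\,d\nu(s)\,d\nu(t)$.

**Lemma 4.1.** *The expression $\|\cdot\|_K$ is an inner product norm, and*

$$\Big|\iint G(s-t)\,d\nu(s)\,d\mu(t)\Big|\le\frac{80}\omega\|\nu\|_K\|\mu\|_K. \tag{12}$$

*For every $s\ge0$ and every integer $j\ge0$,*

$$-K'(s)\le(1+\omega j)G(s)+\omega2^{-j}e^{-2s}. \tag{13}$$

*Proof.* The Fourier transforms satisfy

$$\widehat K_0(\xi)=\frac6{(1+\xi^2)(4+\xi^2)},\qquad |\widehat G|=|\xi|\widehat K_0,\qquad \widehat K(\xi)=\widehat K_0(\xi)+\omega\sum_{j\ge1}8^{-j}\widehat K_0(2^{-j}\xi)>0.$$

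If $|\xi|<1$, then $|\widehat G|\le\widehat K$. If $2^{j-1}\le|\xi|<2^j$ with $j\ge1$, the $j$th term gives $\widehat K\ge\frac3{40}\omega|\xi|^{-3}$, while $|\widehat G|\le6|\xi|^{-3}$. Thus $|\widehat G|\le(80/\omega)\widehat K$, and (12) follows by Fourier inversion and Cauchy–Schwarz.

Next, $-K'(s)=G(s)+\omega\sum_{i\ge1}2^{-i}G(2^is)$. For $s\ge0$ we have $G(2s)\le2G(s)$, so each summand is at most $G(s)$. Each is also at most $2^{-i}e^{-2s}$. Use the first bound for $i\le j$ and the second for $i>j$. ∎

Let $I=[0,\Lambda]$. For nonnegative measures on $I$, put $\Omega(\nu)=\frac12\|\nu\|_K^2+\nu(I)$ and

$$F(\mu)=\max_{\nu\ge0}\Big\{\int(G*\mu)\,d\nu-\Omega(\nu)\Big\}. \tag{14}$$

For $\nu\ge0$ we have $K(\Lambda)\nu(I)^2\le\|\nu\|_K^2\le\nu(I)^2$. A maximizer therefore exists by weak compactness, and it is unique by strong concavity. Call it $\mathcal R(\mu)$. By (12), $\mathcal R$ is Lipschitz in $\|\cdot\|_K$, and $\mathcal R(0)=0$. The optimality conditions for $\nu=\mathcal R(\mu)$ are

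$$Z\overset{\rm def}{=}K*\nu+1-G*\mu\ge0\ \text{ on }I,\qquad Z=0\ \text{ on }\operatorname{supp}\nu. \tag{15}$$

### 4.2. Two moments of the response

For a nonzero measure $\mu\ge0$ on $I$, define

$$a(\mu)=\int e^s\,d\mu(s),\qquad b(\mu)=\int e^{2s}\,d\mu(s),\qquad p(\mu)=\frac{a(\mu)^2}{4\,b(\mu)}.$$

**Lemma 4.2.** *Suppose that $p(\mu)\ge2$ and $b(\mu)\le e^{2\Lambda}$. Let $\nu=\mathcal R(\mu)$ and $q=a(\nu)/a(\mu)$.*

1. *We have $F(\mu)\ge1/2$ and $\|\mu\|_K\ge1$.*
2. *We have $1/8\le q\le2$ and $b(\nu)\le3\,b(\mu)\le24q\,b(\mu)$.*
3. *If $b\ge b(\mu)$ and $a(\mu)^2/(4b)\le1/(4\beta)$, then $b(\nu)\le2(1+\eta)qb$.*

*Proof.* Let $X=G*\mu$. For every real $s$ we have $G(s)\ge e^{-s}-e^{-2s}$; for $s<0$ this is the inequality $\cosh2s\ge\cosh s$. Hence

$$X(s)\ge a(\mu)e^{-s}-b(\mu)e^{-2s}.$$

At $r=\log(2b(\mu)/a(\mu))$ the right side equals $p(\mu)$. This point lies in $I$, because $b(\mu)\ge a(\mu)$ and $e^{2r}=b(\mu)/p(\mu)$.

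Testing (14) with the point mass $\delta_r$ gives $F(\mu)\ge2-1-\frac12$. Since $G\le2K$, we also get $2\le X(r)\le2(K*\mu)(r)\le2\|\mu\|_K$. This proves item 1.

Since $K(s)\le2e^{-s}$ for all $s$, the inequality $Z(r)\ge0$ gives

$$p(\mu)\le1+2e^{-r}a(\nu)=1+4q\,p(\mu).$$

Thus $q\ge1/8$, and in particular $\nu\ne0$. Let $\sigma=\max\operatorname{supp}\nu$, take any $b\ge b(\mu)$, and put

$$\hat a=e^{-\sigma}a(\mu),\qquad \hat b=e^{-2\sigma}b,\qquad a'=e^{-\sigma}a(\nu),\qquad b'=e^{-2\sigma}b(\nu).$$

Then $0<b'\le a'$. From $Z(\sigma)=0$ and $G(s)\le e^{-s}$,

$$\tfrac12a'\le a'-\tfrac12b'=(K_0*\nu)(\sigma)\le X(\sigma)\le\hat a.$$

Hence $q\le2$. If $\sigma=0$, then $b(\nu)=a(\nu)\le q\,b(\mu)$ and the remaining claims hold.

Suppose now that $\sigma>0$. By (15), $Z'(\sigma)\le0$, so $Z'(\sigma)+\zeta Z(\sigma)\le0$ for every $\zeta\in[0,1]$. For every real $s$,

$$G'(s)+\zeta G(s)\le(\zeta-1)e^{-s}+(2-\zeta)e^{-2s}.$$

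Indeed, equality holds for $s\ge0$, and for $s<0$ the left side is at most 1 while the right side is at least 1. For $s\ge0$, inequality (13) and $K\ge K_0$ give

$$K'(s)+\zeta K(s)\ge(\zeta-1)e^{-s}+\big(1-\tfrac\zeta2\big)e^{-2s}-\omega jG(s)-\omega2^{-j}e^{-2s}.$$

Evaluate these bounds at $s=\sigma-t$, and integrate against $d\mu(t)$ and $d\nu(t)$ respectively. We obtain

$$(\zeta-1)a'+\big(1-\tfrac\zeta2\big)b'+\zeta-\omega j(a'-b')-\omega2^{-j}b'\le(\zeta-1)\hat a+(2-\zeta)\hat b. \tag{16}$$

The choice $\zeta=1$, $j=0$ gives $(\frac12-\omega)b'\le\hat b$, so $b'\le3\hat b$. Taking $b=b(\mu)$ completes item 2.

For item 3 we may assume $b(\nu)>2qb$. With $\rho=b'/a'\in(0,1]$, this says $2\hat b/\hat a<\rho$. Consequently

$$\frac1{4\beta}\ge\frac{\hat a^2}{4\hat b}>\frac{\hat a}2\ge\frac{a'}4,$$

so $\beta a'\le1$. In (16) take $j=j_0$ and $\zeta=(1-\rho)/(1-\rho/2)$. Then $1-\zeta=\rho(1-\zeta/2)$, so the first two terms cancel. Also $\zeta\ge1-\rho\ge\beta(a'-b')$. What remains implies

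$$-\omega\eta b'\le(2-\zeta)\big(\hat b-\tfrac12\rho\hat a\big).$$

Since $\rho\hat a=b'/q$ and $\omega b'\le\hat b$, we conclude that $b'/(2q)\le(1+\eta)\hat b$. ∎

### 4.3. Evolution of the moments

Fix $L\ge1$ and a horizon $M$. A *half-step* on $i\in\{1,2\}$, with $j$ denoting the other index, is

$$\mu_i\leftarrow(1-\theta)\mu_i+h\,\mathcal R(\mu_j),\qquad h=L\theta. \tag{17}$$

An iteration consists of one half-step on each index, in either order, with the same $\theta$. Fix an arbitrary sequence of $M$ iterations.

We track $a_i=a(\mu_i)$ and upper bounds $b_i\ge b(\mu_i)$. Write

$$z_i=b_i/a_i,\qquad p_i=\frac{a_i^2}{4b_i}=\frac{a_i}{4z_i}\le p(\mu_i),\qquad \underline p=\min\{p_1,p_2\}.$$

Whenever Lemma 4.2 applies to $\mu_j$, we may update these numbers by

$$a_i\leftarrow(1-\theta)a_i+qh\,a_j,\qquad b_i\leftarrow(1-\theta)b_i+Uqh\,b_j,\qquad q\in[\tfrac18,2], \tag{18}$$

using one of two rules.

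* The *coarse rule* has $U=24$ and is always allowed.
* The *fine rule* has $U=2$ and then multiplies both $b_1$ and $b_2$ by $1+\eta$. It is allowed when $p_j\le1/(4\beta)$.

We may also enlarge $b_1$ and $b_2$ by a common factor at any time.

Under (18), the ratio $z_i/z_j$ moves toward $U$. We start from $z_1=z_2$, so at all times

$$1/24\le z_1/z_2\le24. \tag{19}$$

Let $H\ge2$ be a constant to be chosen, and assume $L\ge2H$ and $(1+\eta)^{2M}\le2$. Divide the iterations into *blocks*, closing a block as soon as the sum of its values of $h$ reaches 1. The final block may be incomplete. A block is *long* if its last iteration has $h>H$, and *ordinary* otherwise.

The next two lemmas concern only the recursion (18), with arbitrary admissible values of $q$.

**Lemma 4.3.** *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$, independent of $H$, such that the following holds under either rule. Let $\underline p^{\,0}$ be the value of $\underline p$ at the start of a block.*

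1. *Throughout the block, $\underline p\ge c_0\underline p^{\,0}$.*
2. *At the end of a long block, $\underline p\ge c_0H\underline p^{\,0}$.*
3. *At the end of a complete ordinary block, $1/(C_0H)\le a_1/a_2\le C_0H$.*

*Proof.* The factors $1+\eta$ have product at most 2, so we omit them.

First consider consecutive iterations whose values of $h$ sum to at most 2. Here $1-\theta\ge e^{-2h/L}$, so each $a_i$ decreases by at most a constant factor. A half-step multiplies $\max_ia_i$ and $\max_ib_i$ by at most $1+48h$, so both grow by at most a constant factor. The quotient $\max_ib_i/\max_ia_i$ lies between $z_1$ and $z_2$. By (19), each $z_i$ grows by at most a constant factor. Hence each $p_i$ decreases by at most a constant factor.

Next consider one half-step of any size. By (19), the new value of $z_i$ is at most $24z_j$, and thus at most $576$ times its old value. Therefore

$$p_i^+\ge\frac{(1-\theta)p_i+hp_j}{576}\ge\frac{\max\{1,h\}}{576}\,\underline p.$$

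A full iteration consequently multiplies $\underline p$ by at least $\max\{1,h\}/576^2$. Apply this to the last iteration of a block, and the preceding paragraph to its other iterations. Items 1 and 2 follow.

For item 3, suppose that the last iteration has $1\le h\le H$ and updates $i$ first. Then $a_i^+\ge ha_j/8$, and

$$\frac{a_j^+}{a_i^+}=(1-\theta)\frac{a_j}{a_i^+}+qh\in\big[\tfrac18,\ 8+2H\big].$$

If instead the last iteration has $h<1$, the values of $h$ in the block sum to a number in $[1,2)$. Let $a_j=\bar a$ be the larger moment at the start. It remains within a constant factor of $\bar a$. By (18), the other moment ends above a constant multiple of $\bar a$, and it never exceeds another constant multiple of $\bar a$. ∎

Call a state *balanced* if it satisfies the bounds in item 3. Define the potential

$$J=p_1p_2\,\psi\big(\min\{z_1/z_2,\,z_2/z_1\}\big),\qquad \psi(u)=u(2-u).$$

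By (19), $J\le p_1p_2\le24J$. Since $p_1/p_2=(a_1/a_2)(z_2/z_1)$, we have

$$\underline p^2\le24J\ \text{ always},\qquad J\le24C_0H\underline p^2\ \text{ in a balanced state}. \tag{20}$$

**Lemma 4.4.** *There are $c_H,C_H>0$, depending only on $H$, with the following property. Suppose that an ordinary block starts in a balanced state with potential $J^0$ and uses the fine rule. Then $p_1,p_2\le C_H\sqrt{J^0}$ throughout the block, and each of its iterations satisfies*

$$\log J^+\ge\log J+c_Hh^3-\frac{4h}L-4\eta. \tag{21}$$

*Proof.* The values of $h$ sum to at most $H+1$. So each $a_i$ and $b_i$ stays above $e^{-2}$ times its initial value, while $\max_ia_i$ grows by at most $e^{4(H+1)}$. Initially $p_i\le24\sqrt{C_0HJ^0}$. This gives the bound on $p_i$. It also bounds $a_1/a_2$ and $a_2/a_1$ in terms of $H$.

A half-step on $i$ consists of three operations. The first multiplies $(a_i,b_i)$ by $1-\theta$. The second adds $qh(a_j,2b_j)$. The third multiplies $b_1$ and $b_2$ by $1+\eta$. The first and third operations preserve $z_1/z_2$. Over a full iteration they lower $\log J$ by at most $4\theta+4\eta$, because $\theta\le1/2$.

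Perform the second operation continuously, parametrized by the increase $\ell$ of $\log a_i$. With $u=z_i/z_j$,

$$\frac{du}{d\ell}=2-u,\qquad \frac{d\log p_i}{d\ell}=2-\frac2u.$$

Substitute these into $J=p_ip_ju(2-u)$ for $u\le1$, and into $J=p_ip_j(2u-1)/u^2$ for $u\ge1$. The result is

$$\frac{d\log J}{d\ell}=\begin{cases}0,&u\le1,\\[4pt] \dfrac{6(u-1)^2}{u(2u-1)},&u\ge1.\end{cases} \tag{22}$$

The right side is nonnegative and nondecreasing in $u$.

Because $a_1/a_2$ is bounded above and below, $\ell$ increases in each half-step by at least $\delta=c'_Hh$, where $0<c'_H\le1/H$ depends only on $H$. In particular $\delta\le1$. Let $\bar u$ be the value of $u$ at the end of the first half-step.

* If $\bar u\ge1+\delta/8$, then $u\ge1+\delta/16$ during the last $\delta/16$ units of that half-step, since $du/d\ell\le1$ when $u\ge1$.
* If $\bar u<1+\delta/8$, the second half-step starts with $u=1/\bar u>1-\delta/8$. For $\ell\in[\delta/2,\delta]$ it has $u\ge2-e^{\delta/8-\ell}\ge1+\delta/4$.

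In either case, (22) increases $\log J$ by at least $(\delta/16)^3$. This proves (21). ∎

**Proposition 4.5.** *There are absolute constants $\beta\in(0,1/6]$ and $v_0,L_0,C_1\ge1$ with the following property. Suppose that*

$$L\ge L_0,\qquad \eta\le L^{-2},\qquad M\le L^{3/2}/C_1,\qquad e^{2\Lambda}\ge4v_0(1+3L)^{2M}.$$

*Start (17) from $\mu_1=\mu_2=4v_0\delta_0$. Then, for all parameters and orders, $p(\mu_i)\ge2$ and $b(\mu_i)\le e^{2\Lambda}$ for $i=1,2$ throughout the first $M$ iterations.*

*Proof.* Choose, in this order,

$$H=\frac{576\,C_0}{c_0^4},\qquad v_0=\frac{4\sqrt{24C_0H}}{c_0},\qquad \beta=\min\Big\{\frac16,\frac1{4C_Hv_0}\Big\},\qquad L_0=2H.$$

Then $(1+\eta)^{2M}\le2$. For every $h\ge0$ we have $c_Hh^3-4h/L\ge-8c_H^{-1/2}L^{-3/2}$. With $C_1=8c_H^{-1/2}+4$, inequality (21) therefore gives

$$\log J^+\ge\log J-C_1L^{-3/2}. \tag{23}$$

We proceed by induction on the half-steps. While $\underline p\ge2$, Lemma 4.2 shows that $\max_ib(\mu_i)$ grows by at most $1+3L$ per half-step. It thus stays below $e^{2\Lambda}$, and (18) remains valid. It suffices to maintain $\underline p\ge2$.

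Call the initial time and the end of each complete ordinary block a *checkpoint*. The state at a checkpoint is balanced. We show that a checkpoint reached after $k$ iterations has

$$J\ge v_0^2\exp(-C_1kL^{-3/2})\ge v_0^2/4, \tag{24}$$

and that $\underline p\ge2$ until the next checkpoint or the end of the run. Initially $J=v_0^2$.

Assume (24) at a checkpoint. If $J>v_0^2$, enlarge $b_1$ and $b_2$ by a common factor so that $J=v_0^2$. This preserves (24) and balance. Let $J^0$ and $\underline p^{\,0}$ be the resulting values. By (20),

$$c_0\underline p^{\,0}\ge c_0\sqrt{\frac{J^0}{24C_0H}}\ge2.$$

If the next block is ordinary, use the fine rule. Lemma 4.3 gives $\underline p\ge2$. Lemma 4.4 gives $p_j\le C_Hv_0\le1/(4\beta)$, so the rule is allowed at each successive half-step. Inequality (23) preserves (24).

If the next block is long, use the coarse rule until the next checkpoint. This period consists of one or more long blocks followed by an ordinary block, unless the run ends earlier. Since $c_0H\ge1$, Lemma 4.3 gives $\underline p\ge c_0\underline p^{\,0}\ge2$ throughout. At the next checkpoint, $\underline p\ge c_0^2H\underline p^{\,0}$. By (20),

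$$J\ge\frac{c_0^4H^2}{24}\cdot\frac{J^0}{24C_0H}=J^0.$$

So (24) is preserved in this case too. ∎

### 4.4. Complexity results

**Theorem 4.6.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for every $\kappa\ge\kappa_0$. There exist a finite-dimensional problem (1), with $n=1$ and condition number at most $\kappa$, and a point $x^0$ with $0<f(x^0)<\infty$, such that every relaxation scheme started at $x^0$ satisfies*

$$f(x^k)\ge c\,f(x^0)\quad\text{and}\quad\|x^k-x^*\|\ge c\,\|x^0-x^*\|\qquad\text{for all }k\le\frac{c\,\kappa^{3/4}}{(\log\kappa)^{3/2}}.$$

*Here $x^*$ is the primal-dual solution.*

*Proof.* Take the constants of Proposition 4.5, and set

$$j_0=\lceil\log_2\kappa\rceil,\qquad L=\frac{\beta\sqrt\kappa}{80j_0},\qquad M=\lfloor L^{3/2}/C_1\rfloor.$$

Then $\eta\le1/\kappa\le L^{-2}$, and $L\ge L_0$ for large $\kappa$. Choose $\Lambda$ as the proposition requires. By Lemma 4.2, all iterates of (17) up to time $M$ satisfy

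$$F(\mu_i)\ge\tfrac12,\qquad \|\mu_i\|_K\ge1. \tag{25}$$

*Discretization.* Let $I'\subset I$ be a finite set that contains 0 and is within distance $\Delta$ of every point of $I$. Define $F'$ and $\mathcal R'$ by restricting $\nu$ in (14) to $I'$. In this paragraph, implied constants may depend on $\kappa$, but not on $\Delta$ or on the scheme.

Both response maps vanish at 0 and are $(80/\omega)$-Lipschitz, so their iterates up to time $M$ are uniformly bounded in norm and in mass. For such a measure $\mu$, moving the mass of $\mathcal R(\mu)$ to nearest points of $I'$ changes the objective in (14) by $O(\Delta)$. Hence $0\le F(\mu)-F'(\mu)=O(\Delta)$. By strong concavity, $\|\mathcal R'(\mu)-\mathcal R(\mu)\|_K=O(\sqrt\Delta)$.

By induction, the iterates generated with $\mathcal R'$ and with $\mathcal R$ differ by $O(\sqrt\Delta)$. Moreover, $F$ is Lipschitz on bounded sets by (12). For small $\Delta$, every sequence generated with $\mathcal R'$ therefore satisfies

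$$F'(\mu_i)\ge\tfrac14,\qquad \|\mu_i\|_K\ge\tfrac12. \tag{26}$$

*The problem.* Identify the signed measures on $I'$, normed by $\|\cdot\|_K$, with a Euclidean space $\mathbb R^d$. The nonnegative measures form a polyhedral cone $\mathcal K$, and total mass is a linear functional $y^Tw$. Take $n=1$, $m=d$, $\lambda=\gamma=1$, and

$$g(w)=\tfrac12\|w\|^2+y^Tw+\iota_{\mathcal K}(w),\qquad \phi_1(z)=g^*(-z),\qquad w^TA\alpha=L\iint G(s-t)\,dw(s)\,d\alpha(t),$$

where $\iota_{\mathcal K}$ is the indicator function of $\mathcal K$. These data satisfy the assumptions of Section 1. By (12), $\|A\|\le80L/\omega=\sqrt\kappa$.

Since $G$ is odd, $A^T=-A$. For $w,\alpha\in\mathcal K$ it follows that

$$T_1(\alpha)=\mathcal R'(L\alpha),\qquad T_2(w)=\mathcal R'(Lw),\qquad f(x)=g(w)+g(\alpha)+F'(L\alpha)+F'(Lw).$$

Thus $x^*=0$. Under the substitution $\mu_1=Lw$, $\mu_2=L\alpha$, iterations (4) and (5) become (17) with $\mathcal R'$ in place of $\mathcal R$.

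Start from $w^0=\alpha^0=4v_0\delta_0/L$. Since $g\ge0$, (26) gives $f(x^k)\ge1/2$ and $\|x^k\|\ge1/(2L)$ for all $k\le M$. On the other hand, $\|x^0\|\le8v_0/L$. Also, $G\le2K$ gives

$$F'(4v_0\delta_0)\le\max_\nu\big\{8v_0\|\nu\|_K-\tfrac12\|\nu\|_K^2\big\}=32v_0^2.$$

So $f(x^0)$ is at most an absolute constant. Finally, $M$ is of order $\kappa^{3/4}/(\log\kappa)^{3/2}$. ∎

Any adaptive or random rule produces some sequence of parameters and orders, so Theorem 4.6 applies to each of its runs. Together with Theorem 3.3, this determines the exponent.

**Corollary 4.7.** *Let $k^*(\kappa,\varepsilon)$ be the least $k$ for which some rule for choosing a relaxation scheme guarantees $\mathbb Ef(x^k)\le\varepsilon f(x^0)$ on all problems (1) with condition number at most $\kappa$, from all starting points with finite gap. For $\kappa\ge\kappa_0$ and $0<\varepsilon<c$,*

$$\frac{c\,\kappa^{3/4}}{(\log\kappa)^{3/2}}\le k^*(\kappa,\varepsilon)\le\Big\lceil30\,\kappa^{3/4}\log\frac2\varepsilon\Big\rceil.$$

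## 5. Extensions

### 5.1. Other norms

Sections 2 and 3 never use that the norms of the two blocks are Euclidean. Theorem 3.3 therefore holds unchanged if $g$ is 1-strongly convex in any norm on $\mathbb R^d$ and $\sum_i\phi_i^*(-\alpha_i)$ is $\gamma$-strongly convex in any norm on $\mathbb R^N$. In that case $\|A\|$ means the maximum of $w^TA\alpha$ over the two unit balls. This covers entropic regularization on the simplex with the $\ell_1$ norm.

### 5.2. Finite-valued regularizers

Theorem 4.6 does not depend on $g$ taking the value $+\infty$. Replace $\iota_{\mathcal K}$ by $\Gamma\operatorname{dist}(\cdot,\mathcal K)$, and again set $\phi_1(z)=g^*(-z)$. The values $g^*(z)$ and $\nabla g^*(z)$ are unchanged whenever $\operatorname{dist}(z-y,\mathcal K)\le\Gamma$. The first $M$ iterates are bounded uniformly over all schemes. For large $\Gamma$, these iterates, their gaps and the solution are therefore unchanged.

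## 6. Conclusion

We have determined the exponent of the condition number in the complexity of deterministic Quartz, allowing any sequence of relaxation parameters and update orders. Table 1 summarizes the results.

| Problem class | Relaxation | Dependence on $\kappa$ | Source |
|---|---|---|---|
| Ridge regression | Constant | $O(\kappa^{1/2})$, asymptotic rate | [1] |
| General problem (1) | Constant | $O(\kappa)$ | [2] |
| General problem (1) | Random | $O(\kappa^{3/4})$, in expectation | Theorem 3.3 |
| General problem (1) | Arbitrary | $\Omega(\kappa^{3/4}/(\log\kappa)^{3/2})$ | Theorem 4.6 |

*Table 1. Dependence of the iteration complexity on the condition number.*

The bounds in Corollary 4.7 differ by the factor $(\log\kappa)^{3/2}\log(2/\varepsilon)$. The lower bound uses a nonseparable loss and the same parameter in both halves of each iteration. We do not know whether scalar losses, or unrelated primal and dual parameters, permit a smaller exponent.

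## References

[1] A. A. Ribeiro, P. Richtárik, The complexity of primal-dual fixed point methods for ridge regression, arXiv:1801.06354, 2018.

[2] Z. Qu, P. Richtárik, T. Zhang, Randomized dual coordinate ascent with arbitrary sampling, arXiv:1411.5873, 2014.

[3] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[4] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.

[5] J. Ma, J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656, 2026.

[6] C. He, S. Zhang, Heavy-ball method under randomized schedules, arXiv:2609.09743, 2026.

[7] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, A. Taylor, A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip, NeurIPS, 2021.

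[8] A. Wibisono, M. Tao, G. Piliouras, Alternating mirror descent for constrained min-max games, NeurIPS, 2022.

[9] J. Katona, X. Wang, A. Wibisono, A symplectic analysis of alternating mirror descent, preprint, 2024.

[10] E. Hairer, C. Lubich, G. Wanner, Geometric Numerical Integration, 2nd ed., Springer, 2006.

[11] T. Nan, G. Iyengar, C. Kroer, S. Das Gupta, AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games, arXiv:2609.32995, 2026.
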